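# Nearly Orthogonal Nonnegative Matrix Tri-Factorizations for Soft Clustering: A Sharp Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonality makes nonnegative matrix factorization (NMF) unique, but it confines each word to one cluster. Soft clustering therefore relies on factors that are only nearly orthogonal. We determine how much overlap such factors can have, in the worst case, and still be recovered.

Let $F\ge0$ have $k$ unit columns, with $\|F^TF-I\|\le\delta\sqrt k$ in Frobenius norm. Suppose the diagonal entries of $(F^TF)^3$ are at most $2-\gamma$ for a fixed $\gamma>0$. We prove that the column space of $F$ determines $F$ among nearly orthogonal nonnegative factors, and we give a deterministic polynomial-time algorithm that finds it. Both statements hold up to a permutation and a mean squared column error that vanishes with $\delta$, uniformly in the dimensions. No anchor words, zero pattern or random model is assumed.

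The constant 2 is optimal. For the largest inner product between columns, the threshold is $(1+o(1))k^{-2/3}$, which lets every word lie in almost $k^{1/3}$ clusters. When both outer factors satisfy the condition and $S$ is square and invertible, we approximately recover all three factors of $X=FSG^T+N$, for arbitrary noise with $\|N\|\le\delta\sigma_{\min}(S)\sqrt k$.

**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering; F.2.1 [Analysis of Algorithms]: Computations on matrices

**General Terms:** Algorithms, Theory

**Keywords:** NMF, tri-factorization, near orthogonality, soft clustering, identifiability

## 1. INTRODUCTION

NMF represents a nonnegative data matrix as a product of small nonnegative factors [15]. Two difficulties limit its use for clustering: the factors need not be unique, and computing them is NP-hard [17]. Ding, Li, Peng and Park [10] addressed the first by imposing orthogonality. They studied

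$$X\approx FSG^T,\qquad F,S,G\ge0,\quad F^TF=I,\quad G^TG=I, \tag{1}$$

where $F$ clusters the rows (words) and $G$ clusters the columns (documents). They showed that orthogonality leaves only the freedom to permute clusters.

Their proof uses the fact that a row of an orthogonal nonnegative matrix has at most one nonzero entry. The factors their algorithm computes are not exactly orthogonal, and they regard this as a benefit, since a row with several peaks describes a word shared by several topics. The uniqueness proof does not cover these multi-peak solutions. Later algorithmic guarantees [3, 8] also concern exact orthogonality, and Charikar and Hu [8] propose replacing it by a lower bound on the angles between columns.

In this paper we ask how soft a clustering can be before near orthogonality ceases to identify it. We also ask whether it can be computed up to that point.

Let $F=(f_1,\dots,f_k)\in\mathbb R_+^{p\times k}$, $k\le p$, have unit columns. For $0<\delta\le1$, we call $F$ **$\delta$-orthogonal** if

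$$\|F^TF-I\|\le\delta\sqrt k. \tag{2}$$

Nonnegativity and unit columns are part of this definition. The square of the left side is the usual orthogonality penalty. We define the **overlap index** of cluster $a$ as

$$\kappa_a=\big[(F^TF)^3\big]_{aa}\ \ge 1. \tag{3}$$

A hard clustering has $\kappa_a=1$. We show that, as $\delta\to0$, the threshold is $\kappa_a=2$.

1. If the indices stay below 2 by a fixed margin, the column space determines $F$ among $\delta$-orthogonal factors, with vanishing mean squared error.
2. Under the same condition, $F$ can be approximated in polynomial time, even from a perturbed column space.
3. With indices $2+o(1)$, one matrix can have two exact, nearly orthogonal tri-factorizations with no cluster in common.

These results do not follow by perturbing the orthogonal case. A factor below the threshold can be almost perpendicular to every orthogonal nonnegative matrix (§3).

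The constant 2 comes from counting triangles. View $A=FF^T$ as a weighted graph on the words, in which cluster $a$ is the clique $f_af_a^T$. Then $\kappa_a=f_a^TA^2f_a$ is the weight of the triangles standing on the edges of this clique. The clique itself supplies weight 1. A second, unrelated decomposition of $A$ into cliques would have to supply another 1.

We use the following notation. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. The symbols $\le$, $\min$, $|\cdot|$, the positive part $(\cdot)_+$ and the product $\circ$ act entrywise, while $\preceq$ is the semidefinite order. Projectors are orthogonal projectors. Constants in $O(\cdot)$ are absolute unless stated otherwise.

In §2 we state the uniqueness theorem and prove that it is sharp. In §3 we express it through angles and multi-peak words. The algorithms for one factor and for three factors are given in §4 and §5. The longer proofs are in §6, §7 and §8. Related work is discussed in §9, and §10 is a summary.

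## 2. UNIQUENESS OF NEARLY ORTHOGONAL NMF

A low-rank approximation of the data supplies a subspace that nearly contains the columns of $F$. Let $P$ be a projector of rank $k$. We call $F$ **$(\delta,P)$-admissible** if it is $\delta$-orthogonal and

$$\|(I-P)F\|\le\delta\sqrt k. \tag{4}$$

**Theorem 1.** Let $F$ and $F'$ be $(\delta,P)$-admissible, and let $\kappa_a$ be the overlap indices of $F$. After renumbering the columns of $F'$,

$$\sum_a(2-\kappa_a)_+\,\|f_a-f'_a\|^2=O(\sqrt\delta)\,k. \tag{5}$$

In particular:

(a) If all $\kappa_a\le2-\gamma$ with $\gamma>0$, then $\|F-F'\|^2=O(\sqrt\delta/\gamma)\,k$.

(b) If the mean of the $\kappa_a$ is $1+\theta$, then $\|F-F'\|^2\le(2\theta+O(\sqrt\delta))\,k$.

The proof is in §6. Nothing is assumed about the overlap indices of $F'$. Some error is unavoidable, because the identity matrix and its small nonnegative perturbations have the same column space.

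**Theorem 2.** Let $q$ be a prime power and $k=q^3+q^2+q+1$. There are $q^{-1/2}$-orthogonal matrices $F,F'$ of rank $k$ such that

$$FF^T=F'F'^T,\qquad \|f_a-f'_b\|^2\ge2-2/q\quad\text{for all }a,b. \tag{6}$$

In both matrices, all overlap indices are $2+O(1/q)$, and distinct columns have inner product $1/(q^2+q+1)$.

**Proof.** The three-dimensional projective space over $\mathbb F_q$ has $k$ points and $k$ planes. Put $m=q^2+q+1$. Each point lies on $m$ lines, and each plane contains $m$ lines. Index the rows by lines. Let $F$ be the line–point incidence matrix and $F'$ the line–plane incidence matrix, both divided by $\sqrt m$.

A line has $q+1$ points and lies in $q+1$ planes. Two distinct lines either share exactly one point and one plane, or share neither. Hence $FF^T=F'F'^T$.

Two points determine one line, and so do two planes. Both Gram matrices therefore equal $(1-1/m)I+\mathbf 1\mathbf 1^T/m$. Since $k-1=qm$, we get $\|F^TF-I\|^2/k=q/m\le1/q$. The eigenvalues are $q+1$, once, and $1-1/m$. The cube of the Gram matrix has constant diagonal, so

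$$\kappa_a=\frac{(q+1)^3+(k-1)(1-1/m)^3}{k}=2+O(1/q).$$

Finally, at most $q+1$ lines pass through a given point inside a given plane. Thus $\langle f_a,f'_b\rangle\le(q+1)/m\le1/q$. □

The matrix $X=FF^T$ has the two exact tri-factorizations $(F,I,F)$ and $(F',I,F')$, and no estimate is close to both. So the constant 2 cannot be raised.

Theorem 1(b) is also sharp for every $0<\theta\le1$. Take the direct sum of each matrix with an identity block, so that the projective part holds a fraction $\theta+o(1)$ of the columns. As $q\to\infty$, the mean index tends to $1+\theta$, and the best mean squared error tends to $2\theta$.

## 3. NEAR ORTHOGONALITY AND SOFT CLUSTERING

The **coherence** $\mu=\max_{a\ne b}\langle f_a,f_b\rangle$ is the cosine of the smallest angle between columns. The next result settles approximate recovery from the column space under the angle constraint of [8]. All factors in it are nonnegative with $k$ unit columns.

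**Corollary 3.** Fix $0<\gamma<1$ and let $k\to\infty$.

(a) Let $F$ have coherence at most $(1-\gamma)k^{-2/3}$, and let $P$ be a projector of rank $k$ with $PF=F$. Every $F'$ with $PF'=F'$ and coherence $o(k^{-1/2})$ satisfies $\|F-F'\|^2=o(k)$ after renumbering. An estimate of $F$ with squared error $o(k)$ can be computed from $P$ in polynomial time.

(b) There are $F,F'$ of rank $k$, with the same column space and coherence $(1+o(1))k^{-2/3}$, such that $\|F-F'\|^2\ge(2-o(1))k$ under every renumbering.

**Proof.** The matrix $E=F^TF-I$ has zero diagonal and entries in $[0,\mu]$. Hence $\|E\|^2\le\mu^2k^2$, so $F$ is $k^{-1/6}$-orthogonal and $F'$ is $o(1)$-orthogonal. Also,

$$\kappa_a=1+3(E^2)_{aa}+(E^3)_{aa}\le1+3\mu^2k+\mu^3k^2\le2-\gamma+3k^{-1/3}.$$

Part (a) follows from Theorem 1 and Theorem 4 below.

For (b), apply Theorem 2 with the largest prime $q$ such that $q^3+q^2+q+1\le k$, and add an identity block. The prime number theorem gives $q^3=(1-o(1))k$. □

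**Multi-peak words.** Following [10], a word spread evenly over $s$ clusters is an $s$-peak word. Let $k$ be prime and $s<k$. For each pair $(x,d)$ of residues modulo $k$ with $d\ne0$, create a word with equal weights in the clusters $x,x+d,\dots,x+(s-1)d$.

Each cluster contains $s(k-1)$ words, and two clusters share $s(s-1)$ words. After normalization, $\mu=(s-1)/(k-1)$. Corollary 3(a) therefore applies whenever $s\le(1-\gamma)k^{1/3}$.

Now let $H\ge0$ satisfy $H^TH=I$. Each row of $H$ has at most one nonzero entry, so Cauchy–Schwarz gives $\langle F,H\rangle\le k/\sqrt s$. Thus

$$\|F-H\|^2\ge2k(1-1/\sqrt s).$$

For large $s$, no hard clustering resembles $F$ and no word has a dominant cluster, yet $F$ is recoverable.

## 4. COMPUTING A NEARLY ORTHOGONAL FACTOR

The input is $P$, the parameter $\delta$, and an upper bound $K$ on the mean overlap index. Below the threshold we can take $K=2$. Set

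$$\lambda=\delta^{1/7},\qquad \varepsilon=\delta^{1/70}.$$

For nonnegative unit vectors we use the metric

$$\operatorname{dist}(y,y')=\sqrt{1-\langle y,y'\rangle^2}=\|yy^T-y'y'^T\|/\sqrt2 .$$

It satisfies $\operatorname{dist}^2(y,y')\le\|y-y'\|^2\le2\operatorname{dist}^2(y,y')\le2$.

**Step 1: Similarity matrix.** Find a symmetric $W$ in the convex set

$$W\ge0,\qquad W\succeq0,\qquad \operatorname{Tr}W^3\le2Kk,\qquad \|W-P\|\le2\delta\sqrt k. \tag{7}$$

**Step 2: Candidates.** Start a list $\mathcal L$ with one arbitrary nonnegative unit vector. For each triple of words $(i_1,i_2,i_3)$, with repetitions allowed, form

$$z_l=(W_{i_1l}W_{i_2l}W_{i_3l})^{1/3},\qquad z'_l=\begin{cases}z_l&\text{if }\lambda(Wz)_l\le z_l,\\0&\text{otherwise.}\end{cases} \tag{8}$$

If $z'\ne0$, add $z'/\|z'\|$ to $\mathcal L$.

**Step 3: Weights.** For $c\in\mathcal L$, put $v_c=\|(cc^T-W)_+\|^2$. Solve, to additive accuracy $\delta k$, the semidefinite program

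$$\min\ J=\sum_{c\in\mathcal L}\big[\operatorname{Tr}Z_c-c^TZ_cc+v_c\operatorname{Tr}Z_c\big] \tag{9}$$

$$\text{s.t.}\quad Z_c\ge0,\quad Z_c\succeq0,\quad \sum_c\operatorname{Tr}Z_c=k,\quad \Big\|\sum_cZ_c-P\Big\|\le2\delta\sqrt k.$$

For each $c$ with $Z_cc\ne0$, set

$$y_c=\frac{Z_cc}{\|Z_cc\|},\qquad w_c=\frac{\|Z_cc\|^2}{c^TZ_cc}. \tag{10}$$

**Step 4: Rounding.** Call $y_c$ *heavy* if the vectors $y_{c'}$ with $\operatorname{dist}(y_c,y_{c'})\le2\sqrt\varepsilon$ have total weight at least $1-\varepsilon$. Choose a maximal set of heavy vectors whose pairwise distances exceed $4\sqrt\varepsilon$. Delete arbitrary vectors, or add arbitrary nonnegative unit vectors, until there are exactly $k$. These are the columns of $\hat F$.

**Theorem 4.** Let $F$ be $(\delta,P)$-admissible with $\sum_a\kappa_a\le Kk$. The algorithm is deterministic and runs in time polynomial in $p$ and $\log(K/\delta)$. After renumbering the columns of $\hat F$,

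$$\sum_a(2-\kappa_a)_+\,\|f_a-\hat f_a\|^2=O(\delta^{1/70})\,k, \tag{11}$$

where the constant depends only on $K$. If all $\kappa_a\le2-\gamma$ with $\gamma>0$, then taking $K=2$ gives $\|F-\hat F\|^2=O(\delta^{1/70}/\gamma)\,k$.

In running times we treat real arithmetic, roots and singular value decompositions as exact. The proof is in §7.

**Use in 2-factor NMF.** Let $X=FB+N$, where $B\in\mathbb R^{k\times n}$ has $k$-th singular value $\sigma>0$. Let $P$ project onto the top $k$ left singular vectors of $X$. The Eckart–Young theorem gives $\|(I-P)X\|\le\|N\|$, and hence $\|(I-P)F\|\le2\|N\|/\sigma$. Thus Eq.(4) holds when $\|N\|\le\delta\sigma\sqrt k/2$, with no further condition on $B$.

## 5. COMPUTING THE TRI-FACTORIZATION

We now consider

$$X=FSG^T+N,\qquad \|N\|\le\delta\sigma\sqrt k. \tag{12}$$

Here $F\in\mathbb R_+^{p\times k}$ and $G\in\mathbb R_+^{n\times k}$ are $\delta$-orthogonal, $\delta\le1/4$, and $S\in\mathbb R_+^{k\times k}$ has smallest singular value $\sigma>0$. The matrix $S$ need not be close to diagonal, and $N$ may depend on the factors.

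**Compute $F$.** Run the algorithm of §4 on the projector onto the top $k$ left singular vectors of $X$, with parameters $4\delta$ and $K=2$.

**Compute $G$.** Do the same for $X^T$.

**Compute $S$.** Let $\hat U,\hat V$ be nearest matrices with orthonormal columns to $\hat F,\hat G$, that is, their polar factors. Set $\hat S=(\hat U^TX\hat V)_+$.

**Theorem 5.** In this setting, suppose all overlap indices of $F$ and $G$ are at most $2-\gamma$, with $\gamma>0$. The following hold after renumbering row clusters and column clusters.

(a) The procedure runs in polynomial time, and

$$\|F-\hat F\|^2+\|G-\hat G\|^2+\frac{\|S-\hat S\|^2}{\|S\|_2^2}=O(\delta^{1/70}/\gamma)\,k.$$

(b) If $F',G'$ are $\delta$-orthogonal with $k$ columns, and $\|X-F'S'G'^T\|\le\delta\sigma\sqrt k$ for some $S'$, then

$$\|F-F'\|^2+\|G-G'\|^2=O(\sqrt\delta/\gamma)\,k.$$

The proof is in §8. Part (b) applies to the output of any method, including penalty methods: under these assumptions, a small residual and a small orthogonality penalty imply nearly correct soft clusters.

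If $S$ has bounded condition number, the noise allowed for a fixed accuracy is a constant fraction of $\|S\|$, independent of $p,n,k$. For the symmetric model $X=HSH^T+N$, we compute one factor and use it on both sides.

## 6. UNIQUENESS: PROOF

Write $A=FF^T$, $M=F^TF=I+E$, and $E_a$ for column $a$ of $E$. For a $\delta$-orthogonal $F$,

$$\|A\|^2=k+\|E\|^2\le(1+\delta^2)k\le2k. \tag{13}$$

If $F$ is also $(\delta,P)$-admissible, then $\langle A,I-P\rangle\le\delta^2k$, and so

$$\|A-P\|^2=\|A\|^2-2\langle A,P\rangle+k\le3\delta^2k. \tag{14}$$

Call cluster $a$ *isolated* if $M_{ab}\le1/2$ for all $b\ne a$. By Eq.(2), at most $4\delta^2k$ clusters are not isolated. Distinct isolated clusters are at distance at least $\sqrt3/2$.

Theorems 1 and 4 both rest on the next proposition. It says that even a fractional cover of $A$ by cliques must use the true clusters.

**Proposition 6.** Let $F$ be $\delta$-orthogonal and $\eta\ge\delta$. Take finitely many nonnegative unit vectors $y_t$ with weights $w_t\ge0$, and put $Y=\sum_tw_ty_ty_t^T$. Suppose

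$$\sum_tw_t\ge(1-\eta)k,\qquad \|Y-A\|\le\eta\sqrt k,\qquad \sum_tw_t\big\langle y_ty_t^T,(y_ty_t^T-A)_+\big\rangle\le\eta k. \tag{15}$$

For any $0<\varepsilon\le1$, let $x_a(\varepsilon)$ be the total weight of the $y_t$ with $\operatorname{dist}^2(y_t,f_a)\le\varepsilon$. Then

$$\sum_a(2-\kappa_a)_+\,(1-x_a(\varepsilon))_+\le18\sqrt{\eta/\varepsilon}\;k. \tag{16}$$

**Proof.** The left side is at most $k$, so we may assume $\eta\le1$. Call a pair $(t,a)$ *far* if $\operatorname{dist}^2(y_t,f_a)>\varepsilon$.

*(A) Trimming the cliques.* Let $\Theta_{ij}=\min(1,A_{ij}/Y_{ij})$, with $\Theta_{ij}=1$ when $Y_{ij}=0$. Define

$$Q_t=\min(y_ty_t^T,A)\circ\Theta,\qquad d_t=1-y_t^TQ_ty_t\in[0,1].$$

Then $0\le Q_t\le\min(y_ty_t^T,A)$ and $\sum_tw_tQ_t\le A$. Put $\bar\Theta=\mathbf 1\mathbf 1^T-\Theta$. We have

$$y_ty_t^T-Q_t\le(y_ty_t^T-A)_++A\circ\bar\Theta,\qquad Y\circ\bar\Theta=(Y-A)_+.$$

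Take the inner product with $w_ty_ty_t^T$ and sum over $t$. Eqs.(13, 15) give

$$\sum_tw_td_t\le\eta k+\langle A,(Y-A)_+\rangle\le3\eta k. \tag{17}$$

Let $D=A-\sum_tw_tQ_t\ge0$. Since $\|Q_t\|^2\ge(1-d_t)^2\ge1-2d_t$,

$$\langle A,D\rangle+\sum_tw_t\langle Q_t,A-Q_t\rangle=\|A\|^2-\sum_tw_t\|Q_t\|^2\le8\eta k. \tag{18}$$

Next we divide each entry among the true clusters. Set

$$(Q_t^a)_{ij}=(Q_t)_{ij}\,F_{ia}F_{ja}/A_{ij},$$

with value 0 when $A_{ij}=0$, and set $D^a=f_af_a^T-\sum_tw_tQ_t^a$. These matrices are symmetric and nonnegative, and

$$\sum_aQ_t^a=Q_t,\qquad \sum_aD^a=D,\qquad Q_t^a\le f_af_a^T.$$

Writing $\nu_{ta}=\|Q_t^a\|$, we obtain

$$\sum_a\nu_{ta}^2\le\|Q_t\|^2\le1,\qquad \sum_tw_t\nu_{ta}^2\le\Big\langle\sum_tw_tQ_t^a,\ f_af_a^T\Big\rangle\le1. \tag{19}$$

*(B) A cluster supplies almost all of a clique or almost none.* Fix $t$ and $a$, and drop the index $t$. Put

$$u=Q^ay,\qquad \alpha=\langle u,y\rangle,\qquad h=\sum_{b\ne a}M_{ab}\langle f_b,y\rangle\le\|E_a\|\,\|F^Ty\|.$$

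From $Q^a\le\min(yy^T,f_af_a^T)$ we get $0\le u\le\min(y,f_a)$ and $\|Q^a\|^2\le\alpha\le\langle y,f_a\rangle^2$.

Let $0\le v\le y$. Then $v^T(yy^T-Q)u\le d$. For $b\neq a$ we also have $v^TQ^bu\le\langle y,f_b\rangle M_{ab}$. Therefore

$$v^TQ^au\ge\langle v,y\rangle\,\alpha-d-h.$$

The choice $v=y$ gives $\|u\|^2\ge\alpha-d-h$. Now choose $v=y-u$ and use $Q^au\le Q^ay=u$:

$$(1-\alpha)\alpha-d-h\le\langle y-u,u\rangle=\alpha-\|u\|^2\le d+h.$$

Thus $\alpha(1-\alpha)\le2(d+h)$. For a far pair, $1-\alpha>\varepsilon$, and so

$$\nu_{ta}^2\le\frac2\varepsilon\big(d_t+\|E_a\|\,\|F^Ty_t\|\big).$$

Multiply by $w_t\nu_{ta}^2$ and sum. By Cauchy–Schwarz and Eq.(19),

$$\sum_{t,a}w_t\nu_{ta}^2\|E_a\|\,\|F^Ty_t\|\le\|E\|\,\langle Y,A\rangle^{1/2}\le2\eta k,$$

because $\langle Y,A\rangle\le\|A\|^2+\eta\sqrt k\|A\|\le4k$. With Eq.(17), this gives $\sum_{\rm far}w_t\nu_{ta}^4\le10\eta k/\varepsilon$. Since $\sum_{t,a}w_t\nu_{ta}^2\le k$, another use of Cauchy–Schwarz gives

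$$\sum_{\rm far}w_t\nu_{ta}^3\le\sqrt{10\eta/\varepsilon}\;k. \tag{20}$$

*(C) Counting triangles.* Define

$$T^a=(2f_af_a^T-A^2)_+,\qquad \tau_a=\langle T^a,f_af_a^T\rangle\ge(2-\kappa_a)_+.$$

Since $A^2\ge(f_af_a^T)^2=f_af_a^T$, we have $T^a\le f_af_a^T\le A$. We show that far cliques cover very little of $T^a$. For every $t$,

$$A^2-f_af_a^T=\sum_{(b,c)\ne(a,a)}f_bf_b^Tf_cf_c^T\ \ge\sum_{(b,c)\ne(a,a)}Q_t^bQ_t^c=Q_t^2-(Q_t^a)^2.$$

Together with $f_af_a^T\le A$ and $Q_t\le y_ty_t^T$, this implies

$$T^a\le(A-Q_t)+(y_ty_t^T-Q_t^2)+(Q_t^a)^2,$$

where all three terms are entrywise nonnegative. Moreover,

$$\langle Q_t,\,y_ty_t^T-Q_t^2\rangle\le1-\|Q_ty_t\|^2\le2d_t,\qquad \langle Q_t^a,(Q_t^a)^2\rangle\le\nu_{ta}^3.$$

Hence, for each $t$,

$$\sum_{a:\,(t,a)\text{ far}}\langle Q_t^a,T^a\rangle\le\langle Q_t,A-Q_t\rangle+2d_t+\sum_{a:\,(t,a)\text{ far}}\nu_{ta}^3. \tag{21}$$

For the remaining pairs we use $\langle Q_t^a,T^a\rangle\le\tau_a$. Expanding $f_af_a^T=D^a+\sum_tw_tQ_t^a$ in the definition of $\tau_a$, we find

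$$\tau_a(1-x_a(\varepsilon))\le\langle A,D^a\rangle+\sum_{t:\,(t,a)\text{ far}}w_t\langle Q_t^a,T^a\rangle.$$

The right side is nonnegative, so we may take the positive part on the left. Sum over $a$ and apply Eqs.(17, 18, 20, 21). The total is at most

$$14\eta k+\sqrt{10\eta/\varepsilon}\,k\le18\sqrt{\eta/\varepsilon}\,k.\qquad\square$$

**Proof of Theorem 1.** Take $y_t=f'_t$ and $w_t=1$, so that $Y=F'F'^T$. By Eq.(14), $\|Y-A\|\le2\sqrt3\,\delta\sqrt k$. The last sum in Eq.(15) is at most $\langle Y,(Y-A)_+\rangle\le5\delta k$. Thus Proposition 6 applies with $\eta=5\delta$.

Let $m_a=\min_t\operatorname{dist}^2(f'_t,f_a)$. Then $x_a(\varepsilon)=0$ for $\varepsilon<m_a$. Integrating Eq.(16) over $0<\varepsilon\le1$ gives

$$\sum_a(2-\kappa_a)_+\,m_a\le36\sqrt{5\delta}\,k.$$

Match each isolated cluster with $m_a<1/6$ to its nearest column of $F'$. These columns are distinct, because $2/\sqrt6<\sqrt3/2$. Complete the matching arbitrarily.

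Every isolated cluster now has squared error at most $12m_a$. The other clusters contribute at most $8\delta^2k$ in total. This proves Eq.(5) and part (a). Part (b) follows from $1\le(2-\kappa_a)_++(\kappa_a-1)$ and $\|f_a-f'_a\|^2\le2$. □

## 7. ONE FACTOR: CORRECTNESS AND RUNNING TIME

In this section, constants may depend on $K$. Since $\operatorname{Tr}A^3=\sum_a\kappa_a\le Kk$, Eq.(14) shows that $A$ satisfies Eq.(7). So Step 1 is feasible, and its output satisfies $\|W-A\|\le4\delta\sqrt k$. Define

$$e_a=\langle f_af_a^T,(f_af_a^T-W)_+\rangle,\qquad \phi_a=f_a^T(W-I)^2(W+I)^{-1}f_a.$$

We need three estimates:

$$\sum_ae_a=O(\delta)k,\qquad \sum_a\|Wf_a\|^2\le2Kk,\qquad \sum_a\phi_a=O(\delta)k. \tag{22}$$

The first sum is at most $\langle A,(A-W)_+\rangle\le\|A\|\|A-W\|$. The second equals $\operatorname{Tr}(AW^2)$, which is at most $(\operatorname{Tr}A^3)^{1/3}(\operatorname{Tr}W^3)^{2/3}$ by Hölder's inequality for Schatten norms.

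For the third, put

$$\Phi(W)=(W-I)^2(W+I)^{-1}=W-3I+4(I+W)^{-1}.$$

Then $\Phi(P)=I-P$. The identity $(I+W)^{-1}-(I+P)^{-1}=(I+W)^{-1}(P-W)(I+P)^{-1}$ gives $\|\Phi(W)-\Phi(P)\|\le5\|W-P\|$. Hence

$$\sum_a\phi_a=\langle A,\Phi(W)\rangle\le\delta^2k+5\|A\|\|W-P\|=O(\delta)k.$$

We first show that the list contains a good estimate of most clusters.

**Proposition 7.** Under the assumptions of Theorem 4, $\sum_a\min_{c\in\mathcal L}\|c-f_a\|^2=O(\lambda)k$.

**Proof.** Fix $a$. Write $f=f_a$ and $g=Wf$; in this proof, subscripts on $f$ and $g$ denote coordinates. Draw $i_1,i_2,i_3$ independently, choosing word $i$ with probability $f_i^2$. Rescaling $z$ does not change the candidate in Eq.(8), so we may take

$$z_l=\prod_{j=1}^3\big(W_{i_jl}/f_{i_j}\big)^{1/3}.$$

By independence, $\mathbb E z_l^3=g_l^3$. Therefore $\mathbb Ez_l\le g_l$ and $\mathbb Ez_l^2\le g_l^2$.

*Correlation with $f$.* For $f_l>0$, put $\omega_j=W_{i_jl}/(f_{i_j}f_l)$. Then

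$$z_l=f_l(\omega_1\omega_2\omega_3)^{1/3}\ge f_l\prod_j\min(1,\omega_j)\ge f_l\Big(1-\sum_j(1-\omega_j)_+\Big).$$

It follows that $\mathbb E\langle f,z\rangle\ge1-3e_a$. Eq.(8) gives $z-z'\le\lambda Wz$, so

$$\mathbb E\langle f,z'\rangle\ge1-3e_a-\lambda\|g\|^2. \tag{23}$$

*The norm of $z'$.* Let $r=(g-f)_+$. If $g_l\le(1+\lambda)f_l$, then $\mathbb E (z'_l)^2\le(1+3\lambda)f_l^2$. Otherwise $0<g_l\le2r_l/\lambda$, and we use

$$(z'_l)^2\le\lambda z_l^3/g_l+z'_lg_l/\lambda.$$

This holds because the first term suffices when $z'_l\ge g_l/\lambda$, and the second suffices otherwise. Summing over $l$,

$$\mathbb E\|z'\|^2\le1+3\lambda+\lambda\|g\|^2+2\lambda^{-2}\,\mathbb E\langle z',r\rangle. \tag{24}$$

Write $r=(W-I)f+(f-g)_+$. Since $f-g\le(ff^T-W)_+f$,

$$\mathbb E\langle z',(f-g)_+\rangle\le\langle g,(f-g)_+\rangle\le\langle f,(f-g)_+\rangle\le e_a.$$

The test in Eq.(8) ensures $z'^TWz'\le z'^TWz\le\|z'\|^2/\lambda$. Cauchy–Schwarz in the inner product defined by $I+W$ then gives

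$$\langle z',(W-I)f\rangle\le\big(z'^T(I+W)z'\big)^{1/2}\phi_a^{1/2}\le\sqrt{2\phi_a/\lambda}\;\|z'\|.$$

Also $\mathbb E\|z'\|\le\|g\|$. Combining these bounds with Eqs.(23, 24),

$$\mathbb E\|z'-f\|^2\le3\lambda+3\lambda\|g\|^2+8\lambda^{-2}e_a+3\lambda^{-5/2}\|g\|\sqrt{\phi_a}.$$

By Eq.(22) and Cauchy–Schwarz, the sum over $a$ is $O(\lambda+\delta\lambda^{-2}+\delta^{1/2}\lambda^{-5/2})k$. This is $O(\lambda)k$, since $\delta=\lambda^7$.

For each $a$, some triple does at least as well as the expectation, and Step 2 tries all triples. Normalizing $z'$ at most doubles its Euclidean distance to $f$. If $z'=0$, the initial member of $\mathcal L$ obeys the same bound. □

The list may also contain many false candidates. Step 3 produces weights to which Proposition 6 applies, and this forces the true ones to be used.

**Proposition 8.** Under the assumptions of Theorem 4, the vectors and weights of Eq.(10) have total weight at most $k$ and satisfy Eq.(15) with $\eta=O(\sqrt\lambda)$.

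**Proof.** Let $c(a)$ be a nearest candidate to $f_a$. The choice $Z_c=\sum_{a:\,c(a)=c}f_af_a^T$ is feasible in Eq.(9), by Eq.(14). Since $W\ge0$, we have $\|(f_af_a^T-W)_+\|^2\le e_a$, and thus

$$v_{c(a)}\le2e_a+4\operatorname{dist}^2(c(a),f_a).$$

The objective at this point is at most $\sum_a[2e_a+5\operatorname{dist}^2(c(a),f_a)]$. By Eq.(22) and Proposition 7, the computed solution therefore has $J=O(\lambda)k$.

For the computed solution, Cauchy–Schwarz gives

$$w_cy_cy_c^T=\frac{Z_cc\,c^TZ_c}{c^TZ_cc}\preceq Z_c.$$

Also $w_c\langle y_c,c\rangle^2=c^TZ_cc$. Thus $c^TZ_cc\le w_c\le\operatorname{Tr}Z_c$, and

$$k-J\le\sum_cw_c\le k,\qquad \sum_cw_c\big[\operatorname{dist}^2(y_c,c)+v_c\big]\le J. \tag{25}$$

This proves the first condition of Eq.(15).

Let $Y=\sum_cw_cy_cy_c^T$, $\Omega=\sum_cZ_c$ and $\Delta=\Omega-Y$. Then $\Delta\succeq0$ and $\operatorname{Tr}\Delta\le J$. Since $\langle\Delta,Y\rangle\ge0$,

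$$\|\Delta\|^2\le\langle\Delta,P\rangle+\langle\Delta,\Omega-P\rangle\le J+2\delta\sqrt k\,\|\Delta\|.$$

So $\|\Delta\|\le\sqrt J+2\delta\sqrt k$, and $\|Y-A\|\le\sqrt J+6\delta\sqrt k$. This is the second condition.

For the third, we use

$$(y_cy_c^T-A)_+\le|y_cy_c^T-cc^T|+(cc^T-W)_++|W-A|.$$

The sum to be bounded is then at most

$$\sum_cw_c\big[\sqrt2\operatorname{dist}(y_c,c)+\sqrt{v_c}\,\big]+\|Y\|\,\|W-A\|.$$

By Eq.(25) and Cauchy–Schwarz, this is $O(\sqrt{kJ}+\delta k)=O(\sqrt\lambda)k$. □

**Proof of Theorem 4.**

**Correctness.** We may assume $\varepsilon\le1/200$, since the left side of Eq.(11) never exceeds $2k$. Note that $\sqrt\lambda=\varepsilon^5$. Call cluster $a$ *covered* if $x_a(\varepsilon)\ge1-\varepsilon$. Propositions 6 and 8 give

$$\sum_{a\text{ not covered}}(2-\kappa_a)_+\le\frac{18}{\varepsilon}\sqrt{\eta/\varepsilon}\;k=O(\varepsilon)k. \tag{26}$$

If $a$ is covered, some $y_c$ lies within distance $\sqrt\varepsilon$ of $f_a$, and this vector is heavy by the triangle inequality. By maximality, Step 4 chooses a vector within distance $5\sqrt\varepsilon$ of $f_a$. Distinct isolated covered clusters receive distinct vectors, because $10\sqrt\varepsilon<\sqrt3/2$.

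The balls of radius $2\sqrt\varepsilon$ around the chosen vectors are disjoint, and each has weight at least $1-\varepsilon$. So at most $k/(1-\varepsilon)$ vectors are chosen, and at most $2\varepsilon k$ are deleted.

Match each isolated covered cluster to its vector if that vector survives. Its squared error is at most $50\varepsilon$. Complete the matching arbitrarily. By Eq.(26), the remaining clusters contribute at most $2(O(\varepsilon)+2\varepsilon+4\delta^2)k$ to Eq.(11). The total is $O(\varepsilon)k$.

**Running time.** The list has at most $p^3+1$ members. Eqs.(7, 9) are convex programs of polynomial size, with polynomially bounded feasible sets and efficient separation procedures.

The feasible points exhibited above satisfy the norm constraints and the cubic constraint with slack. Moving each matrix slightly toward a suitable positive multiple of $I+\mathbf 1\mathbf 1^T$ shows that each feasible set contains a ball of radius $\delta/\mathrm{poly}(p)$. For Eq.(9), this ball is taken within the hyperplane $\sum_c\operatorname{Tr}Z_c=k$. The ellipsoid method [13] therefore finds feasible points of the required accuracy in polynomial time. Steps 2 and 4 are direct polynomial-time computations. □

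## 8. THREE FACTORS: CORRECTNESS

A $\delta$-orthogonal $G$ can be singular, so we cannot simply invert $SG^T$. However, it has few small singular values, and this is enough.

**Proposition 9.** In the setting of Eq.(12), let $P$ be a projector of rank $k$ with $\|(I-P)X\|\le\delta\sigma\sqrt k$. Then $F$ is $(4\delta,P)$-admissible.

**Proof.** Put $L=(I-P)F$. Then $\|LSG^T\|\le2\delta\sigma\sqrt k$. Let $R$ project onto the eigenvectors of $G^TG$ with eigenvalue at least $1/2$. By Eq.(2), $R$ has rank $k-m$ with $m\le4\delta^2k$.

Let $\Pi$ project onto the range of $SR$, which also has dimension $k-m$. The nonzero singular values of $SR$ are at least $\sigma$, so

$$SG^TGS^T\succeq\tfrac12SRS^T\succeq\tfrac12\sigma^2\Pi.$$

Hence $\|L\Pi\|^2\le8\delta^2k$. On the complement,

$$\|L(I-\Pi)\|^2\le\|F(I-\Pi)\|^2=m+\langle E,I-\Pi\rangle\le m+\delta\sqrt{km}\le6\delta^2k.$$

Thus $\|L\|^2\le14\delta^2k\le(4\delta)^2k$. □

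**Proof of Theorem 5.** For (b), take a projector $P$ of rank $k$ whose range contains the columns of $F'$. It satisfies the hypothesis of Proposition 9. So $F$ and $F'$ are both $(4\delta,P)$-admissible, and Theorem 1(a) applies. Transposing gives the bound for $G'$.

For (a), the projector used by the procedure satisfies $\|(I-P)X\|\le\|N\|$. Proposition 9 and Theorem 4 give the bound for $\hat F$, and likewise for $\hat G$.

It remains to treat $S$. Let $U,V$ be polar factors of $F,G$. If $F$ has singular values $s_i$, then $F-U$ has singular values $|s_i-1|$. Both $(s_i-1)^2$ and $(s_i-1)^4$ are at most $(s_i^2-1)^2$. Therefore

$$\|F-U\|\le\delta\sqrt k,\qquad \|(F-U)^T(F-U)\|\le\delta\sqrt k,$$

and the same holds for $G-V$. Consequently,

$$\|(F-U)S(G-V)^T\|^2=\big\langle(F-U)^T(F-U),\ S(G-V)^T(G-V)S^T\big\rangle\le\delta^2k\|S\|_2^2.$$

Expanding $FSG^T$ around $USV^T$ and adding $N$, we get $\|X-USV^T\|\le4\delta\sqrt k\,\|S\|_2$. Since $S\ge0$, taking the positive part does not increase the error. Thus

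$$\|\hat S-S\|\le\|X-\hat US\hat V^T\|\le\|S\|_2\big(4\delta\sqrt k+\|U-\hat U\|+\|V-\hat V\|\big).$$

Finally, $\hat U$ is at least as close to $\hat F$ as $U$ is. So

$$\|U-\hat U\|\le2\|U-\hat F\|\le2\delta\sqrt k+2\|F-\hat F\|,$$

and similarly for $\hat V$. This proves (a). □

## 9. RELATED FACTORIZATIONS

**Orthogonal NMF.** Theorem 1 extends Proposition 1 of [10] from hard clusters to soft ones. Asteris et al. [3] give an additive approximation scheme for fixed $k$, and Charikar and Hu [8] give constant-factor approximations for all $k$. Their guarantees concern the residual on arbitrary inputs, with exactly orthogonal factors. Ours concern recovery when a good soft factorization exists. We give no approximation ratio for the angle-constrained problem on arbitrary inputs.

**Separable and scattered NMF.** Arora et al. [1] compute NMF in polynomial time when every cluster has an anchor word. Ge and Zou [11] relax this to conditions on faces of the latent simplex. Huang et al. [14] prove uniqueness for sufficiently scattered factors. Barbarino et al. [4] prove that the global optimum of minimum-volume NMF is stable under an expanded scattering condition, with a columnwise noise tolerance that decreases polynomially in the rank.

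These conditions require zeros in a factor, and they give exact recovery without noise. Our condition involves only $F^TF$ and gives approximate recovery with dimension-free constants. Neither kind implies the other. A strictly positive matrix can satisfy ours, while a separable matrix can have almost parallel columns.

**Dictionary learning and overlapping cliques.** Recovering a sparse basis from its span is the problem studied by Spielman et al. [16]. Their results and those of [2, 5] place distributional assumptions on the coefficients, under which more than $k^{1/3}$ nonzeros per word can be allowed. Göbel et al. [12] recover overlapping cliques in random intersection graphs under adversarial corruptions. In our setting the factor itself is adversarial, and Theorem 2 shows that near orthogonality alone cannot go beyond about $k^{1/3}$ peaks.

Two ideas come from this literature. Step 2 is a weighted form of the common-neighbour method of Arora, Ge and Moitra [2]. Proving identifiability for a convex relaxation, and then rounding, follows the approach of [5, 12].

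**Finite geometry.** The geometric facts in Theorem 2 are classical. The lines through a point and the lines in a plane are the basic examples of Cameron and Liebler [7].

The closest combinatorial precursors of Theorem 1 are Bose's clique argument for partial geometries [6] and Deza's theorem [9]. The latter implies that more than $s^2-s+1$ sets of size $s$, pairwise meeting in exactly one element, all share one element. This identifies the large cliques when memberships are binary, each word lies in $s$ clusters, and two words share at most one cluster. Theorem 1 is an analogue for arbitrary nonnegative weights, in which only an approximate column space is observed.

## 10. SUMMARY

We have found the worst-case recovery threshold for nearly orthogonal NMF. When the overlap indices are below 2 by a fixed margin, the soft clusters are approximately unique and can be approximated in polynomial time. The same holds for noisy tri-factorizations with an invertible middle factor, under the noise bound of Eq.(12). At index $2+o(1)$, recovery can be impossible even without noise. The corresponding coherence threshold is $(1+o(1))k^{-2/3}$.

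The guarantees are averages over clusters, so a small fraction of clusters may be missed. The threshold is sharp, but we have not optimized the exponents of $\delta$ or the running time. Whether multiplicative updates or other fast methods reach the same threshold remains open.
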